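# A Dichotomy for Multi-Period-Multi-Company Demand Response with Budget-Constrained Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which consumer preferences guarantee an equilibrium when companies allocate power across periods and prices then clear a market of consumers with fixed budgets. Consider any class of nonnegative, locally Lipschitz demand functions that includes consumers of a single good and is closed under renaming goods and changing their units. We prove that exactly one of two alternatives holds. In the first, there is one exponent $\alpha\in(0,1]$ such that every demand in the class is convex in the prices raised to the power $-\alpha$. A pure Nash equilibrium then exists for every population, all convex costs and all compact convex constraints, provided that supplies are positive and can be cleared. In the second, equilibria can fail to exist, and deciding existence is NP-hard for two companies with polyhedral constraints and no costs. Under the first alternative, the equilibrium is unique if the goods are connected by substitution and there are at least two companies, all always active. With smooth costs it can then be learned from each company's own profits. Consumers with constant elasticities of substitution fall under the first alternative exactly when all elasticities lie in $[1,2]$. Heterogeneous logarithmic consumers enjoy the positive results if they may sell energy back, and fall under the second alternative if they may not.

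## I. Introduction

A demand response program lets consumers move their spending between periods and between companies. A company that releases more power in one period therefore changes every price in the market. Before such a program can be evaluated, one needs to know whether the companies' allocation decisions have an equilibrium, whether it is unique, and whether it can be reached with local information.

Alshehri, Liu, Chen and Başar [1], extending the single-period model of [2], studied these questions in a two-stage framework. Companies first allocate power across periods and then set prices for budget-constrained consumers. The analysis in [1] rests on a closed-form price, which is available for logarithmic utilities that treat all companies and periods alike. For other utilities, [1, Section IX] obtains a price equilibrium by assuming that revenue is concave. The allocation game is not analyzed in that generality.

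This is an instance of an old difficulty. The allocation game is a fixed-budget version of the Cournot–Walras model [3]. Roberts and Sonnenschein [4] observed that the assumptions used for existence in such models are not derived from preferences, and showed that equilibria can fail to exist. The main positive results restrict the market as a whole. They assume a single good with a suitable inverse demand [5], restrict the distribution of tastes [6], or require an aggregative demand system [7]. In network Cournot competition [8], where sharp complexity thresholds are now known [9], each price depends only on the supply in its own market. Price competition with fixed budgets and linear utilities is studied in [10], for fixed supplies.

Our goal is a condition on *individual* consumers that guarantees an equilibrium for *every* population. For the classes described in the abstract, we show that convexity of demand in a common power of prices is both necessary and sufficient (Theorem 4). When it fails, the equilibria of a duopoly can encode the satisfying assignments of any 3-CNF formula. When it holds, clearing prices are convex in supplies. In connected markets with at least two companies, all active, this also gives uniqueness and convergence of learning.

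For constant elasticity of substitution (CES), the admissible elasticities are $1\le\sigma\le2$. The closest precedent for this threshold is the Tullock contest with exponent $\sigma-1$. It has a unique equilibrium for exponents in $(0,1]$ [11], while deciding existence is NP-complete when many contestants have exponents in $(1,2]$ [12]. Our theorem assumes no functional form, and its hard instances have two players.

The form of the result follows the maximal domain theorems of [13], [14]. We also borrow several tools:

- The passage from convexity in rivals' actions to uniqueness and learning belongs to the theory of socially concave games [15]–[17].
- The comparison of prices uses the classical order methods for convex maps [18].
- The converse uses the device, familiar from viscosity solutions, of touching a graph from above by a test function.

The paper is organized as follows. Section II recalls the solution concepts and Section III gives the model. Section IV treats prices, and Section V treats power allocation and states the main theorem. Section VI gives a distributed algorithm. Sections VII and VIII contain case studies and generalizations, and Section IX concludes. The proofs of the theorems are in the Appendix.

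## II. Preliminaries from Game Theory

Let player $k\in\{1,\dots,K\}$ choose $q_k$ from a nonempty compact convex set $X_k$ and receive a continuous payoff $U_k(q)$. A profile is a *pure Nash equilibrium* if no player gains by deviating alone. One exists whenever each $U_k$ is concave in $q_k$ [20].

A random profile $q$ is a *coarse correlated equilibrium* if $\mathbb E\,U_k(q)\ge\mathbb E\,U_k(x,q_{-k})$ for all $k$ and all $x\in X_k$. Pure, mixed and correlated equilibria are special cases.

A differentiable game is *strictly monotone* if
$$\sum_k\big(\nabla_kU_k(q)-\nabla_kU_k(q')\big)\cdot(q_k-q'_k)<0\qquad\text{whenever }q\ne q'.$$

## III. Formulation of a Mathematical Model

Let $J$ be a finite set of goods. In [1], a good is the energy of one company in one period. We also allow several companies to sell the same good.

### A. Consumer-Side

Each consumer buys from a nonempty list $S\subseteq J$. Her *demand function* is a locally Lipschitz map $d:\mathbb R^S_{++}\to\mathbb R^S_+$ with $p\cdot d(p)=b$ for a fixed budget $b>0$. Her *spending* on good $j$ is $s_j(p)=p_jd_j(p)$. A *captive* consumer has a single good and demand $1/p$.

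A *signed* demand function is only required to be bounded below, so that a limited amount may be sold back. Signed demands are allowed in Lemma 1 and in Theorems 1, 2, 3 and 5.

A *market* is a finite sum $D=\sum_n m_nd_n$ with masses $m_n>0$, where each $d_n$ is zero off its list. Its total budget is $B=p\cdot D(p)$.

The market has *gross substitutes* if $D_j$ is nondecreasing in $p_l$ for all $l\ne j$. It is *connected* if, for every nonempty proper $S\subset J$, there are $l\in S$ and $i\notin S$ such that $D_i$ is everywhere strictly increasing in $p_l$.

For real $\alpha$ and $x>0$, put
$$\varphi_\alpha(x)=\frac{1-x^{-\alpha}}{\alpha},\qquad\varphi_0(x)=\ln x.$$

**Definition 1.** A demand function is *$\alpha$-convex* if each of its components is a convex function of the vector $(\varphi_\alpha(p_l))_l$.

For $\alpha>0$ this is convexity in $(p_l^{-\alpha})_l$. A market of $\alpha$-convex consumers is $\alpha$-convex, however much the consumers differ.

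**Definition 2.** A *domain* is a set $\mathcal C$ of nonnegative demand functions that contains the captive consumer and is closed under two operations: renaming goods, and changing units by $d(p)\mapsto\Lambda d(\Lambda p)$ with $\Lambda$ positive diagonal. A market is *over* $\mathcal C$ if all its consumers belong to $\mathcal C$.

### B. Company-Side

Company $k$ chooses a supply vector $q_k$ from a nonempty compact convex set $X_k\subset\mathbb R^J_+$, at a continuous convex cost $c_k(q_k)$. The set can express total energy, capacity, storage and ramping limits. Total supply is $Q=\sum_kq_k$. Ownership is *exclusive* if each good can be supplied by only one company.

A market is *regular* on an open convex set $\mathcal O\subseteq\mathbb R^J_{++}$ if $D(p)=Q$ has exactly one solution $P(Q)$ for each $Q\in\mathcal O$, and $P$ is continuous. The following is part of our definition of a game.

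**Assumption 1.** The market is regular on a set $\mathcal O$ containing $X_1+\dots+X_K$.

In particular, every good has positive total supply. The *power allocation game* has revenues and payoffs
$$\pi_k(q)=q_k\cdot P(Q),\qquad U_k(q)=\pi_k(q)-c_k(q_k).$$
As in [1], revenues have a constant sum:
$$\sum_k\pi_k(q)=B.\tag{1}$$

## IV. Price Selection (Stackelberg Game)

We start with a standard comparison principle.

**Lemma 1.** *Let $D$ have gross substitutes, let $p,p'$ be price vectors, and let $S=\{j:p'_j>p_j\}$. Then*
$$\sum_{j\in S}p'_jD_j(p')\le\sum_{j\in S}p_jD_j(p).\tag{2}$$
*The inequality is strict if the market is connected and $S$ is nonempty and proper. If $D_j(p)\le D_j(p')$ and $D_j(p')>0$ for all $j\in S$, then $S$ is empty.*

Thus a market with gross substitutes has at most one clearing price vector for each positive supply.

In the price game of [1], ownership is exclusive and $Q$ is given. Each company prices its goods to maximize revenue, subject to $D_j(p)\le Q_j$ on those goods. The next theorem shows that $P(Q)$ is the outcome of this stage. An analogue for linear utilities is [10, Theorem 3].

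**Theorem 1.** *Under gross substitutes and exclusive ownership, $P(Q)$ is an equilibrium of the price game. It is the only one if, for every good $j$, the demand for some rival's good is strictly increasing in $p_j$.*

The next result replaces the closed-form prices of [1].

**Theorem 2.** *Let $D$ be $\alpha$-convex with $\alpha\in[0,1]$, and let $D(p)=Q$ be solvable for all $Q$ in an open convex set $\mathcal O\subseteq\mathbb R^J_{++}$. Then:*

*(i) The market has gross substitutes and is regular on $\mathcal O$.*

*(ii) Each $P_j$ is convex and has a locally Lipschitz gradient.*

*(iii) If the market is connected, each $P_j$ is strictly convex.*

Every positive supply can be cleared when each consumer maximizes a continuous utility that is strictly increasing in the goods on her list, and the lists cover $J$. This is the usual existence theorem [21, Proposition 17.C.1], applied to $D(p)-Q$ on the simplex $p\cdot Q=B$.

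## V. Power Allocation (Nash Game)

### A. Existence and Uniqueness of Nash Equilibrium

By (1), a monopolist with no costs is indifferent among all allocations. Uniqueness therefore needs some competition.

**Assumption 2.** The market is connected, $K\ge2$, and $0\notin X_k$ for every $k$.

**Theorem 3.** *Let all consumers be $\alpha$-convex for a common $\alpha\in[0,1]$.*

*(i) Under Assumption 1, the power allocation game has a pure Nash equilibrium $q^*$.*

*(ii) Under Assumptions 1 and 2,*
$$V(q):=\sum_k\big[U_k(q_k^*,q_{-k})-U_k(q)\big]>0\qquad\text{for all }q\ne q^*.\tag{3}$$
*Consequently $q^*$ is the only Nash equilibrium and the only coarse correlated equilibrium.*

**Remark 1.** In case (ii), suppose that the market, the costs and the constraints are invariant under a cyclic shift of the periods. Uniqueness then forces each company to supply the same amount in every period. Individual consumers may have different peak hours, as long as the population as a whole is invariant.

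### B. The Dichotomy

Our main result says that the hypothesis of Theorem 3 cannot be weakened on any domain.

**Theorem 4.** *For every domain $\mathcal C$, exactly one of the following holds.*

*(I) There is $\alpha\in(0,1]$ such that every member of $\mathcal C$ is $\alpha$-convex.*

*(II) For every 3-CNF formula there is a power allocation game over $\mathcal C$ whose pure Nash equilibria are in bijection with the satisfying assignments. The game has two companies, exclusive ownership and zero costs. Each $X_k$ is a polytope on which the company's total energy is constant.*

*In particular, all games over $\mathcal C$ that satisfy Assumption 1 have a pure Nash equilibrium if and only if (I) holds.*

The games in (II) are assembled in polynomial time from copies of two fixed components, whose real parameters depend only on $\mathcal C$. With instances described in this way, deciding existence is NP-hard. There can also be exponentially many isolated equilibria.

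Theorem 4 does not assume gross substitutes, differentiability or utility maximization. The first two are consequences of guaranteed existence.

The exponent arises as follows. If (II) fails, there is a largest $\alpha$ for which $\varphi_\alpha(P_j)$ is convex in all markets over $\mathcal C$ that have captive consumers on every good. We take markets that nearly attain this exponent and let their prices drive a small mass of one further consumer. If she were not $\alpha$-convex, the combined market would violate the definition of $\alpha$.

**Corollary 1.** *(a) A domain containing a nondifferentiable demand function is in case (II).*

*(b) Suppose that every member of $\mathcal C$ is homothetic, that is, $d(\lambda p)=d(p)/\lambda$ for $\lambda>0$. Then (I) holds if and only if every $d_j$ is convex in the reciprocal prices $(1/p_l)_{l\ne j}$ of the other goods. One can then take $\alpha=1$.*

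## VI. Distributed Algorithm

Suppose that the game is repeated, and that prices clear in each round. The following method is the Euclidean case of the algorithm of Bravo, Leslie and Mertikopoulos [19]. A company needs only its own feasible set and its own realized profit.

Let $n_k$ be the dimension of $X_k$. Let $X_k$ contain the ball of center $o_k$ and radius $\rho_k>0$ in its affine hull. Fix $0<\delta<\min_k\rho_k$. A company with $n_k=0$ plays its only action.

**Algorithm 1.** Company $k$ starts at any $x_k\in X_k$. In round $i=1,2,\dots$, with $\delta_i=\delta i^{-1/3}$, it does the following.

1. Draw independently a uniform unit vector $e_k$ parallel to the affine hull of $X_k$.
2. Supply $q^i_k=x_k+\delta_i\big(e_k-(x_k-o_k)/\rho_k\big)$ and observe $U_k(q^i)$.
3. Replace $x_k$ by the projection of $x_k+n_kU_k(q^i)e_k/(i\delta_i)$ onto $X_k$.

**Theorem 5.** *Assume the hypotheses of Theorem 3(ii).*

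*(i) Along any sequence of play in which every company has sublinear regret against its fixed actions, the fraction of rounds spent outside any neighborhood of $q^*$ tends to zero.*

*(ii) If the costs have Lipschitz gradients, the game is strictly monotone, and the supplies of Algorithm 1 converge to $q^*$ almost surely.*

## VII. Case Studies

Throughout this section, $z_j=1/p_j$.

### A. Constant Elasticity of Substitution

A CES consumer with elasticity $\sigma=1+r>0$ and weights $a_j>0$ has demand
$$d_j=b\,\frac{a_jz_j^{1+r}}{\sum_{l\in S}a_lz_l^r}.$$
For $0\le r\le1$ the denominator is concave, so $d_j$ is convex in $z_{-j}$. For other $r$, take two goods and note that $1/(1+z^r)$ is not convex on $(0,\infty)$. Corollary 1(b) gives the following.

**Corollary 2.** *The domain of CES consumers with elasticities in a nonempty set $\Sigma\subset(0,\infty)$, and with arbitrary lists, weights and budgets, is in case (I) if and only if $\Sigma\subseteq[1,2]$.*

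For $\sigma>2$, nonexistence already occurs with two periods and simple constraints. Take $K=2$, with one good per company and period. Put a unit captive mass on each good. For each period, add a mass $\varepsilon$ of equal-weight CES consumers who buy the two goods of that period. Company 1 chooses $x_1,x_2\ge\eta$ with sum $3\eta$. Company 2 chooses $y_1,y_2\ge1$ with sum $3$.

As $\varepsilon\to0$, prices tend to the reciprocal supplies, and uniformly
$$\frac{\pi_1-2}{\varepsilon}\to h(x_1/y_1)+h(x_2/y_2),\qquad h(s)=\frac{s^r}{1+s^r}.$$
Choose $\eta$ so that $h$ is strictly convex on $(0,2\eta]$. In an equilibrium of the limiting zero-sum game, company 1 plays an endpoint, say $(2\eta,\eta)$. Since $h(2s)-h(s)$ is strictly increasing on $(0,\eta]$, this is optimal only if $y_1\le y_2$. But then $(x_t/y_t^2)h'(x_t/y_t)$ is larger for $t=1$, so company 2 gains by moving energy to period 1.

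The limiting game thus has no pure equilibrium. By compactness, neither does the game with small $\varepsilon$.

### B. Logarithmic Utilities

The general utility proposed in [1, Section IX] is $\sum_j\gamma_j\ln(\zeta_j+d_j)$, with positive parameters that depend on the consumer, the company and the period. As in [1], we take minimum energy needs to be nonbinding. The demand formula used there is
$$d_j=\frac{\gamma_j}{\sum_l\gamma_l}\cdot\frac{b+\sum_l\zeta_lp_l}{p_j}-\zeta_j.\tag{4}$$
It is the optimal demand when the consumer may sell back up to $\zeta_j$.

Both $1/p_j$ and $p_l/p_j$ are convex in logarithmic prices, so (4) is a signed $0$-convex demand. Every positive supply can be cleared. Indeed, the clearing equations are linear in $p$ with a positive right side, and their matrix has nonpositive off-diagonal entries and positive column sums $Q_j$. Theorems 3 and 5 therefore apply with arbitrary heterogeneous parameters.

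With the constraint $d\ge0$, the demand is instead
$$d_j=\Big(\frac{\gamma_jv}{p_j}-\zeta_j\Big)_+,\qquad v=\min_{\emptyset\ne S'\subseteq S}\frac{b+\sum_{l\in S'}\zeta_lp_l}{\sum_{l\in S'}\gamma_l}.\tag{5}$$
This demand has gross substitutes. If (4) is nonnegative at the clearing prices of all feasible supplies, the two games coincide. However, (5) has kinks. By Corollary 1(a), the domain of all demands (5), on arbitrary lists, is in case (II).

The distinction matters even when all $\gamma_j=\zeta_j=1$. Take two periods, two consumers with budgets $10$ and $2$, and two companies with total energies $2$ and $8$. Substitution in (5) verifies the following table.

| Supplies (company 1; company 2) | Prices | Values of $v$ | $\pi_1$ |
|---|---|---|---|
| $(1,1;\,4,4)$ | $(2,2;\,1,1)$ | $(4,2)$ | $4$ |
| $(\frac43,\frac23;\,4,4)$ | $\frac1{461}(828,1122;\,460,460)$ | $\frac1{461}(1870,890)$ | $\frac{1852}{461}>4$ |

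Company 1 gains by creating a peak. Thus the even-split equilibrium of [1, Theorem 3] can fail when nonnegativity binds after a deviation.

### C. A Continuum of Maximal Domains

Fix $\alpha\in(\frac12,1)$. Consider the indirect addilog demands [23]
$$d_j=b\,\frac{a_jz_j^{1+r_j}}{\sum_la_lz_l^{r_l}},\qquad r_l\in[2\alpha-1,\alpha].$$
In the variables $z_l^\alpha$, this is the square of a nonnegative convex function divided by a positive concave function. Hence it is $\alpha$-convex.

No other exponent $\alpha'\in(0,1]$ works for the whole family. Taking $r_1=r_2=\alpha$ forces $\alpha'\ge\alpha$, as for CES. Taking $(r_1,r_2)=(2\alpha-1,\alpha)$ and letting $a_1\to0$ forces $u_1^{2\alpha/\alpha'}/u_2^{\alpha/\alpha'}$ to be convex. Its Hessian determinant then gives $\alpha'\le\alpha$.

By Theorem 4, for each such $\alpha$ the nonnegative $\alpha$-convex demands form a different maximal domain with guaranteed existence. The union of any two of these domains is in case (II).

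## VIII. Generalizations

### A. Consumer-Side

Consumers may keep part of their money. To model this, add a good $0$ in unlimited supply at the fixed price $1$. Suppose that $D$ is $\alpha$-convex with $\alpha\in[0,1]$, and that the other goods can be cleared on $\mathcal O$.

Inequality (6) in the Appendix still holds. Together with gross substitutes, it shows that both $P$ and $D_0(P)$ are convex. Hence $\pi_k=B-D_0(P)-\sum_{l\ne k}\pi_l$ is concave in $q_k$, and a pure equilibrium exists.

### B. Company-Side

Suppose instead that companies own their goods exclusively, choose prices in positive compact intervals, and serve all demand at continuous convex nondecreasing costs. Let $D$ be nonnegative and $\alpha$-convex.

The profit of company $k$ equals $B$, minus the spending on its rivals' goods, minus its cost. Both subtracted terms are convex in its own variables $\varphi_\alpha(p_j)$. This multiproduct Bertrand game therefore also has a pure equilibrium.

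## IX. Conclusion and Research Directions

For domains of fixed-budget consumers, one condition on individual demand separates guaranteed existence of a power allocation equilibrium from NP-hardness. Under Assumption 2, the same condition gives uniqueness and convergence of no-regret learning.

The dichotomy concerns all populations over a domain. A particular market from a hard domain may still have an equilibrium, and useful sufficient conditions for this are of interest. Feedback information structures and network constraints shared among companies are not treated here.

## X. Appendix

An *$\alpha$-path* is a positive function $\ell(t)$ for which $\varphi_\alpha(\ell(t))$ is affine. Near a point $t_0$ it has the form $x(1+\lambda(t-t_0))^{-1/\alpha}$, or $xe^{\lambda(t-t_0)}$ when $\alpha=0$.

Two positive endpoints determine an $\alpha$-path on $[0,1]$, which depends continuously on the endpoints and on $\alpha$. If $\ell$ is a nonconstant $\alpha''$-path and $\alpha>\alpha''$, then $\varphi_\alpha(\ell(t))$ is strictly concave, because $\varphi_\alpha'(x)/\varphi_{\alpha''}'(x)=x^{\alpha''-\alpha}$ is strictly decreasing.

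### A. Proof of Lemma 1

Let $p''$ be the coordinatewise maximum of $p$ and $p'$. Passing from $p'$ to $p''$ raises only prices outside $S$, so spending on $S$ does not fall. Passing from $p$ to $p''$ raises only prices in $S$, so spending outside $S$ does not fall. It rises strictly if the market is connected and $S$ is nonempty and proper. Total spending is $B$, which gives (2) and its strict form.

Under the last hypothesis, (2) implies $\sum_{j\in S}(p'_j-p_j)D_j(p')\le0$. Hence $S$ is empty. ∎

### B. Proof of Theorem 1

Let $p$ arise from $P(Q)$ by a feasible deviation of company $k$. Lemma 1 with $p'=P(Q)$ gives $p\ge P(Q)$. The rivals' prices are unchanged and their demands have not fallen. Since total revenue is $B$, company $k$ has not gained.

Now suppose that $D_j(p)<Q_j$ at an equilibrium. Lowering $p_j$ slightly preserves all constraints of its owner. Under the extra hypothesis it strictly reduces the rivals' revenue, so it is profitable. Every equilibrium therefore clears the market. ∎

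### C. Proof of Theorem 2

*Parts (i) and (ii).* Let $l\ne j$. The budget identity and the lower bound on demand show that $D_j$ stays bounded above as $p_l\downarrow0$, that is, as $\varphi_\alpha(p_l)\to-\infty$. A convex function with this property is nondecreasing. This proves gross substitutes, and Lemma 1 gives uniqueness of $P(Q)$.

Let $Q(t)$, $t\in[0,1]$, be a segment in $\mathcal O$. Let $\ell(t)$ be the vector of $\alpha$-paths from $P(Q(0))$ to $P(Q(1))$. By $\alpha$-convexity, $D(\ell(t))\le Q(t)$. Lemma 1 and the convexity of $\varphi_\alpha^{-1}$ give
$$P(Q(t))\le\ell(t)\le(1-t)P(Q(0))+tP(Q(1)).\tag{6}$$
Thus each $P_j$ is convex, and hence locally Lipschitz.

From $Q\cdot P(Q)=B$ we obtain
$$\sum_jQ_j\big[P_j(Q+h)+P_j(Q-h)-2P_j(Q)\big]=-h\cdot\big[P(Q+h)-P(Q-h)\big].$$
The right side is locally $O(|h|^2)$, and each bracket on the left is nonnegative. So each $P_j$ is both convex and locally semiconcave. Such a function has a locally Lipschitz gradient [22, Corollary 3.3.8].

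*Part (iii).* Suppose that $P_j$ is affine on the segment. We show that $Q(0)=Q(1)$.

Both inequalities in (6) are equalities in coordinate $j$. Since $\varphi_\alpha^{-1}$ is strictly convex, $\ell_j$ is constant.

Fix $t$ and let $S=\{l:P_l(Q(t))<\ell_l(t)\}$, which excludes $j$. If $S$ were nonempty, connectedness would give $i\notin S$ with $D_i(\ell(t))>Q_i(t)$, which is impossible. Hence $P(Q(t))=\ell(t)$ for all $t$.

Write $\ell_l(t)=\ell_l(0)E_{\lambda_l}(t)$, where $E_\lambda(t)=(1+\lambda t)^{-1/\alpha}$, or $e^{\lambda t}$ if $\alpha=0$. Grouping the goods by $\lambda_l$ in the budget identity gives
$$\sum_\lambda(a_\lambda+b_\lambda t)E_\lambda(t)=B,\qquad a_\lambda>0.\tag{7}$$
For $\alpha=0$, linear independence of the functions $e^{\lambda t}$ and $te^{\lambda t}$ excludes every $\lambda\ne0$.

For $\alpha>0$, continue (7) analytically to the upper half-plane, and let $t\to-1/\lambda$ for a value $\lambda\ne0$ that occurs. All other terms stay bounded, so this term does too. The factor $a_\lambda+b_\lambda t$ vanishes to order at most one. This forces $\alpha=1$ and makes the term constant.

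In all cases, then, the total revenue of the goods whose prices rise is constant. These goods form a proper subset, since $j$ is not among them. By the strict form of (2), there are none. Reversing the segment shows that no price falls. Hence $Q(0)=Q(1)$. ∎

### D. Proof of Theorem 3

By Theorem 2, $\pi_k$ is convex in $q_{-k}$. By (1), $\pi_k=B-\sum_{l\ne k}\pi_l$ is concave in $q_k$. This proves (i).

Put $v_k=\nabla_k\pi_k$ and $v=(v_k)_k$. Differentiating (1) gives $\sum_{k\ne l}\nabla_l\pi_k=-v_l$. Summing the tangent inequalities for the convex functions $\pi_k(q_k,\cdot)$ yields
$$\sum_k\pi_k(q_k,q'_{-k})\ge B-v(q)\cdot(q'-q).\tag{8}$$

Under Assumption 2 this is strict for $q'\ne q$. Indeed, since $K\ge2$, the sums $\sum_{l\ne k}(q'_l-q_l)$ cannot vanish for every $k$. Each function $q_k\cdot P(\cdot)$ is strictly convex because $q_k\ne0$.

At an equilibrium, optimality and convexity of $c_k$ give
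$$v_k(q^*)\cdot(q_k-q_k^*)\le c_k(q_k)-c_k(q_k^*).$$
Combining this with (8) for the pair $(q^*,q)$ proves (3). A coarse correlated equilibrium satisfies $\mathbb E\,V(q)\le0$, so it is concentrated at $q^*$. ∎

### E. Proof of Theorem 4

By Theorem 3, the alternatives are incompatible, since some formulas are unsatisfiable.

If every member of $\mathcal C$ has constant spending on each good, then (I) holds with $\alpha=1$. So assume that some $d^\circ\in\mathcal C$ has nonconstant spending. Its spendings have a constant sum, so the spending on some good, called good 2, varies with the price of another, called good 1. Fix prices $\bar p_l$ for $l\ne1$ such that
$$G(x)=s^\circ_2(e^x,\bar p_{-1})$$
is nonconstant. The function $G$ is continuous and bounded on $\mathbb R$. In particular, **$G$ is not convex.**

Write $R_j(Q)=Q_jP_j(Q)$ for the revenue of good $j$. All markets below are over $\mathcal C$. A union of regular markets on disjoint goods is regular. Multiplying all masses and supplies by a positive number preserves prices and scales revenues.

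#### 1) Anchored markets and probes

Call a market *anchored* if each good $j$ has a captive mass $\beta_j>0$. Its clearing prices are the fixed points of $p\mapsto(p_jD_j(p)/Q_j)_j$. This map takes values in the box $\prod_j[\beta_j/Q_j,B/Q_j]$. Clearing prices therefore exist by Brouwer's theorem. By compactness, they are continuous wherever they are unique. We use three consequences.

**(A1)** An anchored market with gross substitutes is regular on the whole positive orthant, by Lemma 1.

**(A2)** Take a unit captive mass on each good and add a small mass of any consumer. On a given bounded open box of supplies, bounded away from zero, the fixed-point map is a uniform contraction. The market is then regular on that box, with $P$ Lipschitz. This remains true after adding more captive goods and a sufficiently small mass of another consumer.

**(A3)** Let $D$ be anchored and regular near $Q$. Add $\varepsilon$ times a fixed market, possibly with new goods, and keep the supplies of the old goods at $Q$. Then the clearing prices of the old goods tend to $P(Q)$ as $\varepsilon\to0$. Indeed, they are at least $\beta_j/Q_j$, so the added demand for old goods is $O(\varepsilon)$. These prices therefore equal $P(Q-O(\varepsilon))$.

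We can now *probe* a good $i$ of an anchored regular market. Add a mass $\varepsilon$ of $d^\circ$, with its good 1 identified with $i$ and the unit of that good changed by a factor $e^c$. Make its other goods $l$ new, each with a unit captive mass and the fixed supply $1/\bar p_l$. By (A3), the new copy $2'$ of good 2 has revenue
$$R_{2'}=1+\varepsilon\,G\big(c+\ln P_i(Q)\big)+o(\varepsilon).\tag{9}$$

#### 2) The coupler

**Lemma 2.** *There is a regular market with Lipschitz prices, and a division of its goods giving good 1 to company 1 and good 2 to company 2, with the following property. On some rectangle of values of $(Q_1,Q_2)$, with the other supplies fixed, the revenue of company 1 is not a function of $Q_1$ plus a function of $Q_2$.*

*Proof.* Suppose otherwise. By comparing different divisions and using (1), we see that each $R_j$ is additively separable in $(Q_1,Q_2)$ on every rectangle, in every regular market with Lipschitz prices.

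Choose $x_0,x_1$ with $\kappa=G(x_1)-G(x_0)\ne0$. Let $Y\subset(0,\infty)$ be any compact interval containing $1/\bar p_2$. Apply (A2) to a mass $\varepsilon$ of $d^\circ$, with
$$Q_1\in\{e^{-x_0},e^{-x_1}\},\qquad Q_2=y\in Y,\qquad Q_l=1/\bar p_l\ \ (l\ne1,2).$$
Let $\xi_0(y)$ and $\xi_1(y)$ be the two resulting values of $\ln P_2$.

By separability, the difference between the two values of $R_2$ does not depend on $y$. At $y=1/\bar p_2$ it is $\varepsilon\kappa+o(\varepsilon)$. Also $R_2\to1$ as $\varepsilon\to0$. Hence, for every $y\in Y$,
$$\xi_0(y),\,\xi_1(y)\to-\ln y,\qquad\frac{\xi_1(y)-\xi_0(y)}{\varepsilon}\to\kappa.\tag{10}$$

Keep $\varepsilon$ fixed and probe good 2 with a mass tending to zero. By (A2), $R_{2'}$ is separable. By (9), $G(c+\xi_1(y))-G(c+\xi_0(y))$ is therefore independent of $y$, for every real $c$. Integrating over $c\in[0,w]$ shows that
$$\int_{\xi_0(y)}^{\xi_1(y)}\big[G(w+x)-G(x)\big]\,dx$$
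is independent of $y$.

Divide by $\varepsilon$ and use (10). Since $Y$ was arbitrary, $G(w+x)-G(x)$ is independent of $x$. This increment is zero because $G$ is bounded. As $w>0$ was arbitrary, $G$ is constant, a contradiction. ∎

Let $f(t,y)$ be the revenue in Lemma 2, where $t\in[-1,1]$ parametrizes $Q_1$ affinely and $y=Q_2$. Shrink the rectangle so that $f(1,\cdot)-f(-1,\cdot)$ is nonconstant. The two functions $f(\pm1,\cdot)$ are Lipschitz, so at some interior point $y_0$ they are differentiable with different derivatives.

Use two disjoint copies of the market, driven in opposite directions. Company 1 then earns
$$g(t,w)=f(t,y_0+\eta w)+f(-t,y_0-\eta w),\qquad w\in[0,1].$$
As $\eta\to0$, uniformly in $w$,
$$g(\pm1,w)-g(\pm1,0)=\pm\eta w\big[f_y(1,y_0)-f_y(-1,y_0)+o(1)\big].$$
Choose $\eta$ small and of the appropriate sign, and rescale the market. We obtain
$$0.9w\le\pm\big[g(\pm1,w)-g(\pm1,0)\big]\le1.1w.\tag{11}$$
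Moreover $g(t,0)$ is even in $t$, and $g$ is $L$-Lipschitz in $t$ for some integer $L$. We call this pair of markets a *coupler*.

#### 3) A nonconvex revenue implies (II)

Consider the following property of the domain.

**(H)** In every regular market, each $R_j$ is convex along every segment of supplies on which $Q_j$ is constant.

Suppose that (H) fails. Give good $j$ to company 2 and all other goods to company 1. The revenue $a(t)$ of company 1 along the segment is continuous and not concave. After recentering, the even function $A(t)=a(t)+a(-t)$ satisfies $A(\tau)>A(0)$ for some $\tau>0$.

Choose $0<\mu<(A(\tau)-A(0))/\tau$. Let $\tau'$ maximize $A(t)-\mu t$ on $[0,\tau]$, so that $\tau'>0$. Restrict to $[-\tau',\tau']$ and rescale the parameter and the market. Then
$$A(1)-A(t)\ge1-|t|\qquad\text{on }[-1,1].\tag{12}$$
The function $A$ is the revenue of company 1 in two oppositely driven copies of the market. We call this pair a *switch*.

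Take a formula with $n$ variables and $m$ clauses, each clause having three distinct variables. Put $\theta_{Ci}=1$ if variable $i$ occurs positively in clause $C$, and $\theta_{Ci}=-1$ if it occurs negated.

Company 1 chooses $t\in[-1,1]^n$, and company 2 chooses $w\in[0,1]^m$. On disjoint goods, install $Lm+1$ switches for each variable and five couplers for each clause, so that
$$\pi_1(t,w)=(Lm+1)\sum_iA(t_i)+\sum_C\Big[2g(1,w_C)+\sum_{i\in C}g(\theta_{Ci}t_i,w_C)\Big].$$
Company 2 earns $B-\pi_1$. The feasible sets are injective affine images of the two cubes. Each company's total energy is constant, because every market is paired with an oppositely driven copy.

We determine the equilibria in four steps.

*Company 1 chooses a truth assignment.* By (12), moving $t_i$ to a nearest endpoint gains at least $(Lm+1)(1-|t_i|)$ in the switches. It loses at most $Lm(1-|t_i|)$ in the couplers. So every best response lies in $\{-1,1\}^n$. Read $t_i=1$ as true.

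*Company 2 marks the violated clauses.* Fix such a $t$. If $C$ is satisfied, at least three of its five couplers have first argument $1$. By (11), its bracket exceeds the value at $w_C=0$ by at least $(2.7-2.2)w_C$. If $C$ is violated, the bracket is below that value by at least the same amount. In a best response, therefore, $w_C>0$ exactly for the violated clauses.

*No clause is violated at an equilibrium.* Otherwise, flip a variable of a violated clause. The switches and the clauses with $w_C=0$ are unaffected, by evenness. In every violated clause containing the variable, its literal becomes true. By (11), each such clause adds at least $1.8w_C>0$ to $\pi_1$, so the flip is profitable.

*Every satisfying assignment gives an equilibrium.* If $t$ satisfies the formula, then $w=0$ is the unique best response. Against $w=0$, all vertices give company 1 the same revenue, so $t$ is a best response.

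The pure equilibria are thus exactly the pairs $(t,0)$ with $t$ satisfying. This proves (II).

#### 4) Property (H) implies (I)

*Step 1: gross substitutes.* Let $d\in\mathcal C$, and apply (A2) to a mass $\varepsilon$ of $d$. Then $(R_j(Q)-1)/\varepsilon\to s_j(1/Q)$, where $1/Q$ is taken coordinatewise. By (H), $s_j(1/Q)$ is convex in $Q_l\in(0,\infty)$ for each $l\ne j$. It is bounded, so it is nonincreasing in $Q_l$.

Thus $d$ has gross substitutes. By (A1), every anchored market is regular on the positive orthant.

*Step 2: markets that follow a prescribed path.* Define
$$\mathcal A=\{\alpha\in\mathbb R:\ \varphi_\alpha\circ P_j\text{ is convex for every anchored market and every good }j\}.$$
This set is closed. A single captive consumer has $P(Q)=1/Q$, which shows that $\mathcal A\subseteq(-\infty,1]$.

**Lemma 3.** *Let $\alpha'\notin\mathcal A$, and let $\ell$ be an $\alpha'$-path defined near $t_0$. There are an anchored market, an affine path of supplies, and a good whose price satisfies $p(t)\le\ell(t)$ near $t_0$, with equality at $t_0$.*

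*Proof.* If $\ell$ is constant, use a captive good with constant supply.

Otherwise, choose an anchored market and a segment on which $u(t)=\varphi_{\alpha'}(P_j(Q(t)))$ somewhere exceeds its chord. For every $\nu$ close to the slope of the chord, $u(t)-\nu t$ has an interior maximum. Choose such a $\nu\ne0$. At the maximizer, a nonconstant $\alpha'$-path touches the price from above.

A change of the unit of good $j$ adjusts the level $x$ of this path to any positive value. An affine change of $t$ moves the touching point to $t_0$ and adjusts $\lambda$ to any nonzero value. These changes carry the touching path to $\ell$, and the market remains anchored and over $\mathcal C$. ∎

*Step 3: $0\in\mathcal A$.* Suppose not, and fix any real $t_0$. Lemma 3 gives a price $p(t)\le e^t$ near $t_0$, with equality at $t_0$. Probe this good with $c=0$. By (H) and (9), $G(\ln p(t))$ is convex near $t_0$. By Step 1, $G$ is nondecreasing. Hence, for all small $\tau>0$,
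$$G(t_0+\tau)+G(t_0-\tau)\ge G(\ln p(t_0+\tau))+G(\ln p(t_0-\tau))\ge2G(t_0).$$

But $G$ is not convex, so it exceeds one of its chords. The displayed inequality fails when $t_0$ is the leftmost maximizer of $G$ minus that chord. This is a contradiction.

We may therefore define $\alpha=\max\mathcal A\in[0,1]$.

*Step 4: every consumer is $\alpha$-convex.* Suppose that a component $d_j$ of some $d\in\mathcal C$ is not. Then there is a vector of $\alpha$-paths $\ell(t)$, $t\in[0,1]$, along which the value of $d_j$ at $t=\frac12$ exceeds the average of its endpoint values. This strict inequality survives three sufficiently small changes:

- Replace $d_j$ by $F=d_j+\beta/p_j$ with $\beta>0$.
- Perturb the endpoints so that $\ell_j$ is nonconstant.
- Keeping these endpoints, make $\ell_j$ an $\alpha''$-path and every other $\ell_l$ an $\alpha'$-path, where $\alpha''<\alpha<\alpha'$.

Now $F(\ell(t))$ minus its chord has an interior maximum at some $t_0$. So there is an affine function $y$ with
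$$y(t)\ge F(\ell(t))>0,\qquad y(t_0)=F(\ell(t_0)).\tag{13}$$

Since $\alpha'\notin\mathcal A$, Lemma 3 applies to each good $l\ne j$ on the consumer's list. It gives a separate anchored market, with an affine supply path, in which good $l$ has price $p_l(t)\le\ell_l(t)$ near $t_0$, with equality at $t_0$.

Take the disjoint union of these markets. Add good $j$, a mass $\varepsilon$ of the consumer $d$, and a captive mass $\varepsilon\beta$ on $j$. Supply $\varepsilon y(t)$ of good $j$. The combined market is anchored and its supply is affine in $t$. Since $\alpha\in\mathcal A$, its prices $p^\varepsilon(t)$ have the property that $\varphi_\alpha(p_j^\varepsilon(t))$ is convex. This holds on an interval around $t_0$ that does not depend on $\varepsilon$.

Good $j$ clears when $F(p^\varepsilon(t))=y(t)$. By gross substitutes and the budget identity, $s_j$ is nonincreasing in $p_j$. Thus $F=(s_j+\beta)/p_j$ decreases strictly from $\infty$ to $0$ as $p_j$ increases. By (A3), $p_l^\varepsilon(t)\to p_l(t)$ for $l\ne j$. It follows that $p_j^\varepsilon(t)$ tends to the unique solution $p_j(t)$ of
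$$F(p_j(t),p_{-j}(t))=y(t).$$
The limit $\varphi_\alpha(p_j(t))$ is convex near $t_0$.

On the other hand, gross substitutes and (13) give
$$F(\ell_j(t),p_{-j}(t))\le F(\ell(t))\le y(t),$$
with equalities at $t_0$. Hence $p_j(t)\le\ell_j(t)$, with equality at $t_0$.

So the convex function $\varphi_\alpha(p_j(t))$ is touched from above, at an interior point, by $\varphi_\alpha(\ell_j(t))$. The latter is strictly concave because $\alpha>\alpha''$. This is impossible, and therefore every member of $\mathcal C$ is $\alpha$-convex.

Finally, $\alpha=0$ would make $G$ convex. Thus $\alpha\in(0,1]$, and (I) holds. ∎

### F. Proof of Corollary 1

(a) Let $d$ be $\alpha$-convex, and work in the coordinates $u=\varphi_\alpha(p)$. Add the one-sided derivatives of $p\cdot d=b$ in the directions $h$ and $-h$. This gives
$$\sum_jp_j\big[d_j'(u;h)+d_j'(u;-h)\big]=0.$$
Each bracket is nonnegative by convexity, so each is zero. Hence the convex function $d_j$ is differentiable.

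(b) Put $z=1/p$. In case (I), $d_j$ is convex and nonincreasing in $(z_l^\alpha)_{l\ne j}$. Since $z_l^\alpha$ is concave, $d_j$ is convex in $z_{-j}$.

Conversely, in the variables $z$, homotheticity gives $d_j(z)=z_jd_j(1,z_{-j}/z_j)$. This is the perspective of a convex function, so it is convex in $z$. ∎

### G. Proof of Theorem 5

(i) The sum $\sum_{i\le n}V(q^i)$ is at most the sum of the companies' regrets after $n$ rounds. By (3), $V$ is nonnegative. By compactness, it is bounded away from zero outside any neighborhood of $q^*$. The claim follows.

(ii) Concavity in the company's own supply gives
$$\sum_k\pi_k(q_k,q'_{-k})\le B+v(q')\cdot(q-q').$$
Together with the strict form of (8), this yields $(v(q)-v(q'))\cdot(q-q')<0$ for $q\ne q'$. Subtracting convex costs preserves the inequality. The payoff gradients are Lipschitz by Theorem 2.

For a strictly monotone concave game with Lipschitz payoff gradients, [19, Theorem 5.1] states that the played actions converge almost surely to the equilibrium. It requires step sizes $\gamma_i$ and radii $\delta_i$ that tend to zero and satisfy
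$$\sum_i\gamma_i=\infty,\qquad\sum_i\gamma_i\delta_i<\infty,\qquad\sum_i\gamma_i^2/\delta_i^2<\infty.$$
Algorithm 1 uses $\gamma_i=1/i$ and $\delta_i=\delta i^{-1/3}$, which meet these conditions. ∎
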